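# A Short Proof of the Synthesis Theorem for Secure Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murguia, Shames, Ruths, and Nešić gave a semidefinite program that designs a controller, an observer, and a monitor for a discrete-time linear plant with peak-bounded perturbations. Their main theorem states that the design confines the effect of stealthy sensor attacks to an ellipsoid and meets three attack-free specifications. We give a short, self-contained proof. The affine blocks of the program are the coefficients of the closed-loop equations written in implicit form, so each guarantee follows by evaluating a constraint at a suitable vector. Two slips in the original statement are corrected, and we show that corrections are necessary. Time in the transient bound must be counted from the start of the attack, and a constant in the monitor constraint must be enlarged when the sensor-noise matrix has norm greater than one.

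*Key words:* Networked control systems; stealthy attacks; reachable sets; linear matrix inequalities; output feedback.

## 1 Introduction

A controller that receives its measurements over a network can be misled by anyone who can alter them. A residual-based monitor limits such an attacker, because a *stealthy* attack must keep the residual below the alarm threshold. The states that remain reachable under this restriction measure the exposure of the plant. Ellipsoidal bounds on such sets were studied in [9,11]; see [1] for a review of security metrics. The design question is how to choose the controller and the monitor so that the reachable set is small and normal operation remains satisfactory.

Murguia, Shames, Ruths, and Nešić answer this question with a program in Linear Matrix Inequalities (LMIs) [12, Theorem 2]. Their proof follows the method of Scherer, Gahinet, and Chilali [14]; see also [8]. It derives nonlinear matrix inequalities for the closed loop, partitions a Lyapunov matrix and its inverse, linearizes the inequalities by congruence, and projects an ellipsoid onto the plant coordinates. It rests on nine lemmas and a proposition. Two of these, the bounded-real lemma and a pole-location criterion, are quoted without proof. The closest later work that we know of, by Hashemi and Ruths [7], treats observer-based feedback by the same congruence method.

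In contrast to these works, we never pass through the nonlinear inequalities. Adding a multiple of the plant equation to the controller equation shows that the blocks of the LMIs already describe the closed loop. The *contributions* are:

1. A proof of the synthesis theorem from this observation and a one-line inequality. It needs no closed-loop matrices, block inversion, congruence of the LMIs, projection lemma, or quoted control-theoretic result.
2. Two necessary corrections to the statement, concerning the time origin of the transient bound and sensor-noise matrices of norm greater than one.
3. As a by-product, the same guarantees when the coupling matrix $I-XY$ of the program is singular, where the transformation used in [12] is not invertible.

Several ingredients are borrowed. The program is that of [12], and the change of variables and the coordinate matrix come from [14]. Lemma 1 is the elementary direction of the Schur complement argument, and its use for reachable sets and $\mathcal L_2$ gains is classical [2]. The eigenvector argument for pole location is also standard; see [4]. Treating the next state as a separate vector, tied to the present one by the dynamics, is the viewpoint of de Oliveira and Skelton [5]. Controllers in implicit form appear in [13], and the link between controller order and the rank of $I-XY$ is known from [6,10].

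Section 2 proves the basic inequality and Section 3 describes the loop. Section 4 recovers the analysis theorem of [12], and Section 5, which does not depend on it, proves the synthesis theorem. Section 6 concludes. The appendix justifies the two corrections. Theorem numbers and comments on [12] refer to its arXiv version.

## 2 Preliminaries

We write $(\xi,\chi)$ for a stacked column vector and $\|\xi\|_P^2:=\xi^*P\xi$. All matrices are real.

**Lemma 1.** *Suppose that*
$$\begin{bmatrix}Q&J^T\\ J&P\end{bmatrix}\ge0 .$$
*If real or complex vectors $\xi,\chi$ satisfy $P\chi=J\xi$, then $\|\chi\|_P^2\le\|\xi\|_Q^2$.*

**Proof:** The value of the quadratic form at $(\xi,-\chi)$ is
$$\|\xi\|_Q^2-2\,\mathrm{Re}(\chi^*J\xi)+\|\chi\|_P^2=\|\xi\|_Q^2-\|\chi\|_P^2.\qquad\blacksquare$$

Fix $a\in(0,1)$ for the rest of the paper, and define
$$\mathcal M(P,A_0,B_0,W):=\begin{bmatrix}aP&A_0^T&0\\ A_0&P&B_0\\ 0&B_0^T&W\end{bmatrix}.\tag{1}$$

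**Proposition 1.** *Let $\mathcal M(P,A_0,B_0,W)\ge0$. Suppose that $P\xi_{k+1}=A_0\xi_k+B_0\omega_k$ and $\|\omega_k\|_W^2\le(1-a)\alpha$ for all $k\ge k_0$. Then*
$$\|\xi_k\|_P^2\le\alpha+a^{k-k_0}\big(\|\xi_{k_0}\|_P^2-\alpha\big),\qquad k\ge k_0.\tag{2}$$

**Proof:** Exchange the last two block rows and columns of (1). Lemma 1, with $Q=\mathrm{diag}[aP,W]$ and $J=[A_0\ \ B_0]$, gives $\|\xi_{k+1}\|_P^2-\alpha\le a(\|\xi_k\|_P^2-\alpha)$. Iterating gives (2). $\blacksquare$

## 3 System & Monitor Description

### 3.1 Plant, Filter, and Controller

The setting is that of [12]. For $k\ge1$, the plant and the received measurement are
$$x_{k+1}=Ax_k+Bu_k+Ev_k,\qquad \bar y_k=Cx_k+\mu_k,\qquad \mu_k:=F\eta_k+\Gamma\delta_k,\tag{3}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^l$, and $\bar y_k,\eta_k\in\mathbb R^m$. The perturbations are $v_k$ and $\eta_k$, the attack is $\delta_k$, and $\Gamma$ selects the attacked sensors.

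The filter is $\hat x_{k+1}=A\hat x_k+Bu_k+Lr_k$, with residual $r_k:=\bar y_k-C\hat x_k$. Its error $e_k:=x_k-\hat x_k$ obeys
$$e_{k+1}=(A-LC)e_k-L\mu_k+Ev_k,\qquad r_k=Ce_k+\mu_k.\tag{4}$$
The controller has state $x^c_k\in\mathbb R^n$ and equations
$$x^c_{k+1}=A^cx^c_k+B^c\bar y_k,\qquad u_k=C^cx^c_k+D^c\bar y_k.\tag{5}$$
The performance output is $s_k:=C^sx_k+D^su_k+D_1\eta_k+D_2v_k$. We put
$$\zeta_k:=(x_k,x^c_k,e_k),\qquad d_k:=(\eta_k,v_k),\qquad w_k:=(\eta_k,v_k,r_k).$$

Let $H:=\Gamma\Gamma^\dagger$ and $\bar H:=I-H$, where $\dagger$ is the Moore–Penrose inverse. Since $\bar H\Gamma=0$ and $\mu_k=r_k-Ce_k$,
$$\mu_k=\bar H\mu_k+H\mu_k=\bar HF\eta_k+H(r_k-Ce_k).\tag{6}$$

### 3.2 Monitor and Stealthy Attacks

The monitor is given by a matrix $\Pi>0$ and raises an alarm when $\|r_k\|_\Pi^2>1$. For given $\bar\eta,\bar v>0$, consider the bounds
$$\|\eta_k\|^2\le\bar\eta,\qquad \|v_k\|^2\le\bar v,\qquad \|r_k\|_\Pi^2\le1.\tag{7}$$
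The perturbations are *admissible* if the first two bounds always hold. An attack starting at time $k^*$ is *stealthy* if the third holds for all $k\ge k^*$. The *stealthy reachable set* $\mathcal R^x_{\Gamma,k}$ consists of the states $x_k$ that such perturbations and attacks can produce from a given, arbitrary $\zeta_{k^*}$.

For $a_1,a_2,b\in(0,1)$, let
$$W_0:=\mathrm{diag}\Big[\tfrac{1-a_1}{\bar\eta}I,\ \tfrac{1-a_2}{\bar v}I\Big],\qquad W_\Pi:=\mathrm{diag}[W_0,(1-b)\Pi].$$
The first two bounds in (7), and all three of them, respectively give
$$\|d_k\|_{W_0}^2\le2-a_1-a_2,\qquad \|w_k\|_{W_\Pi}^2\le3-a_1-a_2-b.\tag{8}$$
For a matrix $\mathcal P>0$, we shall use the levels
$$\alpha^e:=\frac{2-a}{1-a},\qquad \alpha_\infty:=\frac{3-a}{1-a},\qquad \alpha_k:=\alpha_\infty+a^{k-k^*}\big(\|\zeta_{k^*}\|_{\mathcal P}^2-\alpha_\infty\big).\tag{9}$$

## 4 Analysis Tools

Substituting (6) for $\mu_k$ in the state equations (3)–(5) gives a linear system
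$$\zeta_{k+1}=\mathcal A\zeta_k+\mathcal Bw_k.\tag{10}$$
We never need the entries of $\mathcal A$ and $\mathcal B$. The next statement is [12, Theorem 1], with time counted from $k^*$.

**Theorem 1.** *Fix the controller, $L$, and $\Pi$. Let $\mathcal P>0$ and $a_1,a_2,b\in(0,1)$ satisfy $a_1+a_2+b\ge a$ and $\mathcal M(\mathcal P,\mathcal{PA},\mathcal{PB},W_\Pi)\ge0$. Then every solution of (10) whose inputs obey (7) for $k\ge k^*$ satisfies $\|\zeta_k\|^2_{\mathcal P}\le\alpha_k$ for $k\ge k^*$.*

*If $(\mathcal P,a_1,a_2,b)$ minimizes $-\log\det\mathcal P$ under these constraints, the ellipsoid $\{\zeta:\|\zeta\|_{\mathcal P}^2\le\alpha_\infty\}$ has strictly smaller volume than that of any other feasible matrix.*

**Proof:** Multiply (10) by $\mathcal P$ and apply Proposition 1 with (8). The volume is proportional to $(\det\mathcal P)^{-1/2}$. The minimizing matrix is unique because the feasible set is convex and $-\log\det$ is strictly convex on positive definite matrices [3]. $\blacksquare$

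## 5 Synthesis Tools

### 5.1 Variables, Constraints, and Reconstruction

This subsection only records the program of [12]. Its variables are $a_1,a_2$ and $\nu=(X,Y,S,R,G,K,O,M,N)$. Here $X,Y,S\in\mathbb R^{n\times n}$ and $G\in\mathbb R^{m\times m}$ are symmetric, $K\in\mathbb R^{n\times n}$, $R,O\in\mathbb R^{n\times m}$, $M\in\mathbb R^{l\times n}$, and $N\in\mathbb R^{l\times m}$. Define
$$\tilde{\mathbf X}:=\begin{bmatrix}Y&I\\ I&X\end{bmatrix},\qquad \mathbf P:=\mathrm{diag}[\tilde{\mathbf X},S],$$
$$[\,\mathbf A\mid\mathbf B\,]:=\left[\begin{array}{ccc|ccc}AY+BM&A+BNC&-BNHC&BN\bar HF&E&BNH\\ K&XA+OC&-OHC&O\bar HF&XE&OH\\ 0&0&SA-R\bar HC&-R\bar HF&SE&-RH\end{array}\right],$$
$$\left[\begin{array}{c|c}\tilde{\mathbf A}&\tilde{\mathbf B}\\ \hline \tilde{\mathbf C}&\tilde{\mathbf D}\end{array}\right]:=\left[\begin{array}{cc|cc}AY+BM&A+BNC&BNF&E\\ K&XA+OC&OF&XE\\ \hline C^sY+D^sM&C^s+D^sNC&D_1+D^sNF&D_2\end{array}\right].$$

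Fix $b,\beta,\tau\in(0,1)$ and $\epsilon,\gamma,\rho>0$. The program minimizes $\mathrm{trace}[Y]$ subject to the following constraints, all affine in the variables:
$$a_1,a_2\in(0,1),\quad a_1+a_2\ge a,\quad G>0,\quad \mathbf P>0,\tag{11a}$$
$$\mathcal M(\mathbf P,\mathbf A,\mathbf B,W_G)\ge0,\tag{11b}$$
$$\mathcal M\big(S,\ SA-RC,\ [-RF\ \ SE],\ W_0\big)\ge0,\tag{11c}$$
$$[C\ \ I]^TG\,[C\ \ I]\le\rho^{-1}\mathrm{diag}[S,I],\tag{11d}$$
$$\begin{bmatrix}S&\beta S-SA+RC\\ (\beta S-SA+RC)^T&\tau^2S\end{bmatrix}\ge0,\tag{11e}$$
$$\begin{bmatrix}\tilde{\mathbf X}&\tilde{\mathbf A}^T&0&\tilde{\mathbf C}^T\\ \tilde{\mathbf A}&\tilde{\mathbf X}&\tilde{\mathbf B}&0\\ 0&\tilde{\mathbf B}^T&\gamma^2I&\tilde{\mathbf D}^T\\ \tilde{\mathbf C}&0&\tilde{\mathbf D}&I\end{bmatrix}\ge0.\tag{11f}$$
The program of [12] is the case $\rho=\alpha^e+\epsilon+\bar\eta$. Its further constraints $a_1+a_2+b\ge a$, $S>0$, and $\tilde{\mathbf X}>0$ follow from (11a). We have fixed evident typographical errors in the matrix sizes and in one block of (11e).

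To reconstruct a design, choose square matrices with $UV^T=I-XY$, for example $U=I-XY$ and $V=I$. Then solve
$$\begin{bmatrix}U&XB\\ 0&I\end{bmatrix}\begin{bmatrix}A^c&B^c\\ C^c&D^c\end{bmatrix}\begin{bmatrix}V^T&0\\ CY&I\end{bmatrix}=\begin{bmatrix}K-XAY&O\\ M&N\end{bmatrix},\tag{12}$$
$$SL=R,\qquad \Pi=G,\qquad \mathcal T^T\mathcal P\mathcal T=\mathbf P,\qquad\text{where } \mathcal T:=\begin{bmatrix}Y&I&0\\ V^T&0&0\\ 0&0&I\end{bmatrix}.\tag{13}$$

### 5.2 The Closed Loop in Implicit Form

**Lemma 2.** *Let $\mathbf P>0$. For every choice of $U$ and $V$, the matrices $U,V,\mathcal T$ are invertible and (12)–(13) have exactly one solution. Along any trajectory of the resulting loop, $z_k=(p_k,q_k,e_k):=\mathcal T^{-1}\zeta_k$ satisfies*
$$\mathbf Pz_{k+1}=\mathbf Az_k+\mathbf Bw_k.\tag{14}$$
*If $\delta_k=0$, then, with $\tilde z_k:=(p_k,q_k)$,*
$$\begin{gathered}\tilde{\mathbf X}\tilde z_{k+1}=\tilde{\mathbf A}\tilde z_k+\tilde{\mathbf B}d_k,\qquad s_k=\tilde{\mathbf C}\tilde z_k+\tilde{\mathbf D}d_k,\\ Se_{k+1}=(SA-RC)e_k+[-RF\ \ SE]\,d_k.\end{gathered}\tag{15}$$

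**Proof:** If $(I-XY)p=0$, then $\tilde{\mathbf X}$ annihilates $(p,-Yp)$, so $p=0$. Hence $U$ and $V$ are invertible, and so are $\mathcal T$ and the outer factors in (12). As $S>0$, the first claim follows.

Drop the index $k$ and write $+$ for $k+1$. By definition, $x=Yp+q$ and $x^c=V^Tp$. Put $h:=\bar y-CYp=Cq+\mu$ and apply (12) to the vector $(p,h)$. The three factors on the left act in turn as
$$(p,h)\mapsto(x^c,\bar y)\mapsto(x^c_+,u)\mapsto(Ux^c_++XBu,\ u).$$
Since $Ux^c_+=(I-XY)p_+$, the controller reads
$$(I-XY)p_++XBu=(K-XAY)p+Oh,\qquad u=Mp+Nh.\tag{16}$$

The plant equation is $Yp_++q_+=A(Yp+q)+Bu+Ev$. Inserting $u$ gives the first line below. Adding $X$ times the plant equation to the first equation of (16) cancels $XYp_+$, $XAYp$, and $XBu$, and gives the second. Multiplying the error equation (4) by $S$ gives the third:
$$\begin{aligned}Yp_++q_+&=(AY+BM)p+(A+BNC)q+BN\mu+Ev,\\ p_++Xq_+&=Kp+(XA+OC)q+O\mu+XEv,\\ Se_+&=(SA-RC)e-R\mu+SEv.\end{aligned}\tag{17}$$
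With $\mu$ given by (6), this is (14). With $\mu=F\eta$, it gives the two recursions in (15). The formula for $s$ follows by inserting $x=Yp+q$ and $u=Mp+N(Cq+F\eta)$ in its definition. $\blacksquare$

### 5.3 The Synthesis Theorem

**Theorem 2.** *Let $(\nu,a_1,a_2)$ satisfy (11); in particular, it may be a minimizer. For every choice of $U$ and $V$, the matrix $\mathcal T$ is invertible and (12)–(13) determine a unique $(\mathcal P,L,\Pi,A^c,B^c,C^c,D^c)$. Put*
$$k^*:=\min\{k\ge1:\ a^{k-1}(\|e_1\|_S^2-\alpha^e)\le\epsilon\}.$$
*Then the following hold.*

1. *Without attacks and for admissible perturbations,*
$$\|r_k\|_\Pi^2\le(\alpha^e+\epsilon+\|F\|^2\bar\eta)/\rho,\qquad k\ge k^*,$$
*where $\|F\|$ is the spectral norm. Thus there are no false alarms from $k^*$ on if $\rho\ge\alpha^e+\epsilon+\|F\|^2\bar\eta$. The value of $\rho$ in [12] meets this condition when $\|F\|\le1$.*
2. *For $k\ge k^*$, $\ \mathcal R^x_{\Gamma,k}\subseteq\mathcal E^x_{\Gamma,k}:=\{x:\ x^TY^{-1}x\le\alpha_k\}$, with $\alpha_k$ as in (9).*
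3. *Every eigenvalue $\lambda$ of $A-LC$ satisfies $|\lambda-\beta|\le\tau$.*
4. *Without attacks and for $x_1=x^c_1=0$, every square-summable $d$ gives $\sum_k\|s_k\|^2\le\gamma^2\sum_k\|d_k\|^2$.*
5. *With $c_n$ the volume of the unit ball, $\mathrm{Vol}[\mathcal E^x_{\Gamma,\infty}]\le c_n(\alpha_\infty\mathrm{trace}[Y]/n)^{n/2}$. Minimizing $\mathrm{trace}[Y]$ minimizes this bound.*

**Proof:** Lemma 2 gives the reconstruction.

1\) Apply Proposition 1 to (11c) and the last equation of (15), using (8). For $k\ge k^*$,
$$\|e_k\|_S^2\le\alpha^e+a^{k-1}(\|e_1\|_S^2-\alpha^e)\le\alpha^e+\epsilon .$$
Evaluating (11d) at $(e_k,F\eta_k)$ gives $\rho\|r_k\|_\Pi^2\le\|e_k\|_S^2+\|F\eta_k\|^2$, and the claim follows.

2\) By (13), $\|z_k\|_{\mathbf P}^2=\|\zeta_k\|_{\mathcal P}^2$. Proposition 1, applied to (11b) and (14) with (8), therefore gives $\|z_k\|_{\mathbf P}^2\le\alpha_k$. The first block of $\mathbf Pz_k$ is $Yp_k+q_k=x_k$, so
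$$0\le\big\|z_k-(Y^{-1}x_k,0,0)\big\|_{\mathbf P}^2=\|z_k\|_{\mathbf P}^2-x_k^TY^{-1}x_k .$$

3\) Let $(A-LC)\xi=\lambda\xi$ with $\xi\ne0$. Then $S(\beta-\lambda)\xi=(\beta S-SA+RC)\xi$. Lemma 1, applied to (11e) with its block order reversed, gives $|\beta-\lambda|^2\|\xi\|_S^2\le\tau^2\|\xi\|_S^2$.

4\) Exchange the two middle block rows and columns of (11f). The result is the matrix of Lemma 1 with
$$Q=\mathrm{diag}[\tilde{\mathbf X},\gamma^2I],\qquad P=\mathrm{diag}[\tilde{\mathbf X},I],\qquad J=\begin{bmatrix}\tilde{\mathbf A}&\tilde{\mathbf B}\\ \tilde{\mathbf C}&\tilde{\mathbf D}\end{bmatrix}.$$
By (15), the lemma applies to $\xi=(\tilde z_k,d_k)$ and $\chi=(\tilde z_{k+1},s_k)$:
$$\|\tilde z_{k+1}\|^2_{\tilde{\mathbf X}}+\|s_k\|^2\le\|\tilde z_k\|^2_{\tilde{\mathbf X}}+\gamma^2\|d_k\|^2 .$$
Sum over $k$, using $\tilde z_1=0$ and $\tilde{\mathbf X}\ge0$.

5\) The volume equals $c_n\alpha_\infty^{n/2}(\det Y)^{1/2}$. The arithmetic–geometric mean inequality for the eigenvalues of $Y$ gives $\det Y\le(\mathrm{trace}[Y]/n)^n$. $\blacksquare$

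**Remark 1.** In [12], the matrix of the ellipsoid is written as $X-UX_c^{-1}U^T$, where $X_c$ is the controller block of $\mathcal P$. This matrix equals $Y^{-1}$. Indeed, substituting $q=x-Yp$ and $p=V^{-T}x^c$ in $\|z\|^2_{\mathbf P}$ gives
$$\|\zeta\|_{\mathcal P}^2=x^TXx+2x^TUx^c+(x^c)^TX_cx^c+e^TSe,$$
with $X_c=V^{-1}(YXY-Y)V^{-T}=-V^{-1}YU$. Hence
$$X-UX_c^{-1}U^T=X+Y^{-1}VU^T=X+Y^{-1}(I-YX)=Y^{-1}.$$

**Remark 2.** Theorem 2 departs from the printed statement of [12, Theorem 2] in two places.

First, [12] has $a^{k-1}$ in place of $a^{k-k^*}$ in (9). If $k^*=1$ or $\|\zeta_{k^*}\|_{\mathcal P}^2\le\alpha_\infty$, our level is no larger than the printed one, so the printed inclusion follows. In the remaining case the printed inclusion can fail.

Second, [12] asserts the absence of false alarms for every $F$. Its proof uses $r_k=Ce_k+\eta_k$, that is, $F=I$, and the assertion can fail for large $F$. Item 1 proves it as printed for $\|F\|\le1$ and gives a value of $\rho$ that works for any $F$. Items 2–5 hold for every $F$ and $\rho$.

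Both failures are exhibited in the appendix.

### 5.4 Singular Coupling

Equation (14) is the trajectory form of the identities $\mathbf A=\mathcal T^T\mathcal{PAT}$ and $\mathbf B=\mathcal T^T\mathcal{PB}$ in [12]. Our derivation used only the controller equations (16), so it remains valid when no invertible $\mathcal T$ exists. The following extension is not needed for Theorem 2.

**Corollary 1.** *Let (11) hold with $\mathbf P>0$ weakened to $S>0$, and put $L=S^{-1}R$ and $\Pi=G$. Then $Y>0$, and (16), with $h=\bar y-CYp$, is solvable for $p_+$ at every step of the loop. Taking the minimum-norm solution, with $p_1\in\mathrm{range}(I-YX)$, defines a linear controller of order $\mathrm{rank}(I-XY)$. Items 1–5 hold for it, with $p$ in place of $x^c$ and with $\|(p,x-Yp,e)\|_{\mathbf P}^2$ in place of $\|\zeta\|^2_{\mathcal P}$.*

**Proof:** A positive semidefinite matrix annihilates every vector at which its form vanishes. By (11b), $\mathbf P\ge0$. If $p^TYp=0$, then $\tilde{\mathbf X}$ annihilates $(p,0)$, so $p=0$. Thus $Y>0$.

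Likewise, if $\mathbf P\xi=0$, the matrix in (11b) annihilates $(0,\xi,0)$, so $\mathbf A^T\xi=0$ and $\mathbf B^T\xi=0$. Hence $\mathbf Az+\mathbf Bw$ always lies in the range of $\mathbf P$, and (17) has a solution $(p_+,q_+,e_+)$. The second line of (17) minus $X$ times the first is the equation for $p_+$ in (16), which is therefore solvable. Its minimum-norm solution lies in $\mathrm{range}(I-YX)$.

Along the resulting trajectories, put $q:=x-Yp$. Then (16) gives (14)–(15) as before, and the proofs of items 1–5 use only $\mathbf P\ge0$, $S>0$, and $Y>0$ in place of $\mathbf P>0$. $\blacksquare$

## 6 Conclusion

The synthesis inequalities of [12] contain the closed-loop equations in their own block rows. Once these equations are written down, the monitor, reachability, pole-location, and gain guarantees all follow from Lemma 1. This proves the synthesis theorem, with the two necessary corrections, at every feasible point of the program. The same argument covers feasible points of the relaxed program at which $I-XY$ is singular.

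## A Necessity of the Two Corrections

In this appendix $\rho=\alpha^e+\epsilon+\bar\eta$, as in [12].

### A.1 The Time Origin

Take any feasible point and any $e_1$ for which $k^*>1$. Set the perturbations and the attack to zero. The proof of item 1 shows that there is no alarm from $k^*$ on, whatever the plant and controller states are.

The state at the start of the attack is arbitrary in the definition of the reachable set. Choose $\zeta_{k^*}=\mathcal T(tp,0,e_{k^*})$ with $p\ne0$. Then $x_{k^*}^TY^{-1}x_{k^*}=t^2p^TYp$. The printed level at $k=k^*$ is $a^{k^*-1}t^2p^TYp$ plus a term independent of $t$. Since $a^{k^*-1}<1$, the printed inclusion fails for large $t$.

### A.2 The Sensor-Noise Matrix

Take any instance in which the program has a minimizer, and add an unattacked sensor that reads only noise. That is, append a zero row to $C$ and to $\Gamma$, append a zero column to $D_1$, and replace $F$ by $\mathrm{diag}[F,f]$.

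A feasible point of the new program gives one of the old program with the same $Y$. To obtain it, delete the last columns of $R,O,N$ and the last row and column of $G$. Each old constraint matrix is then a principal submatrix of the new one.

Conversely, extend the old minimizer by appending zero columns to $R,O,N$ and replacing $G$ by $\mathrm{diag}[G,1/\rho]$. This adds only uncoupled nonnegative diagonal entries to the constraint matrices and keeps $G>0$. The extended point is therefore a minimizer of the new program for every $f$.

For the admissible perturbation $\eta_k=(0,\dots,0,\sqrt{\bar\eta})$ and no attack, its monitor gives $\|r_k\|_\Pi^2\ge f^2\bar\eta/\rho$. If $f^2>\rho/\bar\eta$, it raises an alarm at every step.
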